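# Near-Optimal Strategy Synthesis for MDPs with a Fixed Number of Rechargeable Resources and a Small Reserve

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study quantitative strategy synthesis for Markov decision processes with a fixed number of resources whose capacities are written in binary. A resource may be consumed, reloaded, partially recharged, or lost through leakage. We require only that starting a step at a higher level never gives a lower result or a larger gain. Allowing the agent a reserve of an $\varepsilon$ fraction of each capacity, we synthesize a randomized strategy that never exhausts the reserve and reaches the target with probability 1. Its expected reachability time exceeds the optimum without reserve by at most $\delta$. The running time is polynomial in the size of the model, $1/\varepsilon$, $\log(1/\delta)$, and the largest amount $W$ that one step consumes at level zero. The capacities enter only through their logarithms, and no horizon is assumed.

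The main tool is a small linear program whose unknowns are coefficients of polynomials in the resource levels. With the same reserve, consumption may also be written in binary in two cases: when the agent can give up at a cost, and for decreasing consumption Markov decision processes with one resource.

**Index terms:** energy Markov decision process, expected reachability time, resource augmentation, strategy synthesis.

## I. Introduction

A solar-powered rover or an electric vehicle plans under uncertainty with limited supplies. It must never run out, and it should finish its mission quickly. The standard approach adds the resource levels to the states of a Markov decision process (MDP). This *unfolding* grows with the product of the capacities, so it is exponential in the size of the model.

Blahoudek et al. [1], [2] avoid the unfolding for *consumption MDPs*, which have one resource that is restored only by full reloads. In polynomial time, they find strategies that reach a target almost surely without exhausting the resource. For the *expected reachability time* (ERT) they give heuristics, and they leave polynomial quantitative analysis open.

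Our main result, Theorem 4, provides such an analysis for any fixed number of resources, including partial and nonlinear charging, if each level may drop to $-\varepsilon$ times its capacity. The computed strategy respects this bound on every run and reaches the target almost surely. Its ERT is at most $\delta$ above the best ERT achievable with non-negative levels. The running time is polynomial in the input size, $1/\varepsilon$, $\log(1/\delta)$, and the one-step consumption bound $W$. Capacities, gains, costs, and probabilities are all in binary.

The underlying linear program (Theorem 2) needs no bound on $W$ and supports any number of simultaneous cost constraints. It instead takes a bound on the ERT, written in binary, and allows an exponentially small probability of aborting the mission.

### A. Current approaches to quantitative resource constraints

Qualitative questions have been studied for energy games [3], [4], [5], consumption games [6], and energy MDPs [7]. Expected mean payoff has been studied for one counter without a capacity [8]. Exact quantitative questions are hard even without charging. Maximizing the probability of staying within a binary budget is PSPACE-hard in acyclic MDPs [9], and optimal control over a binary horizon is EXPTIME-complete [10].

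The closest positive results concern finite horizons. McMahan and Zhu [11] round accumulated costs and obtain the optimal value with a small violation of the budgets. Halman et al. [12] give approximation schemes for monotone and convex dynamic programs with a one-dimensional state. Both approaches allow an error in every step, and their running times grow polynomially with the number of steps. In our setting, the expected number of steps can be exponential. We know of no published algorithm with our guarantees, even for one resource with updates $\pm1$.

### B. Polynomial flows

A strategy determines a *flow*: the expected number of times it plays each action at each level. Additive updates commute with translations of the levels. Hence an average of translated flows is again a flow, with the same cost, and the reserve provides room for small translations. We average with a sharply peaked polynomial. The result is a polynomial of low degree that satisfies flow conservation exactly, so a linear program can search for it. An exponentially small part of this flow lies at forbidden levels. We handle that part with a fallback strategy that runs inside the reserve.

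Several ingredients come from earlier work. Flows are standard for constrained MDPs [13]. Restricting them to a low-dimensional family appears in [14], with guarantees relative to that family. Polynomial densities, and controllers given by their ratios, are used for continuous systems in [15]. Averaging perturbed solutions is the idea behind Krylov's shaking of coefficients [16]. Our kernel is the one from Landau's proof of the Weierstrass theorem. The fallback combines the hoped-for successors of [1], [7] with bounds for energy games [4], [5].

### C. Outline

Section II defines the model, and Section III discusses strategies with counters. Section IV builds the linear program for additive updates, and Section V extends it to general charging. Section VI constructs the fallback. Section VII proves the main theorem and discusses its limitations. Two technical proofs are in the Appendix.

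## II. Preliminaries

Vectors are compared componentwise. For integer vectors $a\le b$, the *box* $[a,b]$ is the set of integer vectors between them. The number $d$ of resources is a fixed constant throughout.

### A. Resource MDPs

**Definition 1 (Law).** A *law* for capacity $C$ is a function $u\colon\{0,\dots,C\}\to\mathbb Z$ with $u(C)\le C$ and $0\le u(e+1)-u(e)\le1$ for all $0\le e<C$.

A law maps the level before a step to the level after it. It is non-decreasing, and its gain $u(e)-e$ is non-increasing.

**Example 1.** Consumption $e-\gamma$ and reloading followed by consumption $C-\gamma$ are the two laws of [1]. Further laws are the energy update $\min(C,e+w)$, charging half of the missing amount $\lfloor(e+C)/2\rfloor$, and leakage $\lfloor0.99e\rfloor$.

**Definition 2 (Resource MDP).** A *resource MDP* $\mathcal C$ consists of:

- finite sets $S$ of states and $A$ of actions, with a set of available actions in each state;
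- rational transition probabilities $\Delta(s,a,t)$;
- capacities $C=(C_1,\dots,C_d)$;
- for each transition $(s,a,t)$, a tuple $u_{s,a,t}$ of $d$ laws, applied componentwise;
- an initial state $s_0$, initial levels $e_0\in[0,C]$, and a non-empty target set $T\subseteq S$.

Playing $a$ in the *configuration* $(s,e)$ leads to $(t,u_{s,a,t}(e))$ with probability $\Delta(s,a,t)$. We assume that no transition leaves $T$. This can be arranged by recording in the state whether a target has been visited.

### B. Resource levels and the reserve

We extend every law to negative levels by $u(e)=u(0)+e$. Thus the reserve charges at the same rate as an empty battery. For all integers $e\le e'\le C$ we have

$$0\le u(e')-u(e)\le e'-e. \tag{1}$$

This is the pointwise least extension satisfying (1), so our guarantees also hold for every other such extension. In particular, for consumption, reloads, and energy updates, a reserve can be provided by raising the capacity and the initial level by the same amount.

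### C. Strategies, objectives and problems

A *strategy* assigns a distribution over available actions to each history. It is *$\varepsilon$-safe* if every history of positive probability has levels at least $-\varepsilon C$ and ends in a state with an available action. It is *safe* if it is $0$-safe. It is *winning* if it is safe and reaches $T$ almost surely. As in [1], safety is required also after $T$ is reached.

For $s\notin T$, let $\#_\sigma(s,a)$ be the expected number of times that $\sigma$ plays $a$ in $s$. Given costs $c(s,a)\in\mathbb N$, put

$$\mathit{ERT}(\sigma)=\sum_{s\notin T,\,a}\#_\sigma(s,a),\qquad \mathit{cost}(\sigma)=\sum_{s\notin T,\,a}c(s,a)\,\#_\sigma(s,a).$$

We assume that every cycle outside $T$ has positive cost. This covers ERT, and also expected consumption in the decreasing models of [1]. Any $|S|$ consecutive steps taken outside $T$ contain such a cycle, so

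$$\mathit{ERT}(\sigma)\le|S|\,(\mathit{cost}(\sigma)+1). \tag{2}$$

Let $\mathit{OPT}$ be the least cost of a winning strategy, or $\infty$ if there is none. The minimum is attained because the unfolding is finite.

### D. Additional notation and conventions

The input size $|\mathcal C|$ counts all numbers, including costs, in binary. Laws may be given in any form that can be evaluated in polynomial time. We write $p$ for the least positive transition probability, and $W$ for the least positive integer such that $u(0)\ge-W$ for every law $u$. The parameters $\varepsilon$ and $\delta$ are reciprocals of positive integers.

To *fold* resource $i$ means to store its level in the state and delete the actions that could make that level negative. Folding multiplies $|S|$ by $C_i+1$ and preserves $\mathit{OPT}$.

## III. Strategies with binary counters

One might hope that, with a reserve, it suffices to remember a rounded level. The following example rules this out.

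**Example 2.** There is one resource with capacity and initial level $C\ge2$. The states are $s_+$, $s_-$, and an absorbing target in which the level does not change. Both $s_+$ and $s_-$ offer two actions.

- *Work* costs 1. With probability $C^{-2}$ it moves to the target without changing the level. Otherwise a fair coin selects $s_\pm$ and the law $\min(C,e\pm1)$.
- *Charge* costs $C^2$, keeps the state, and sets the level to $C$.

A strategy has $n$ *modes* if it chooses actions from the current state and one of $n$ memory values, which it updates from the observed transitions. Both choices and updates may be randomized.

**Theorem 1.** In Example 2 we have $\mathit{OPT}\le2C^2$. For every $\varepsilon$, each $\varepsilon$-safe strategy with $n\le C/2$ modes has cost $\Omega(C^4/n^2)$.

*Proof.* Consider the strategy that charges exactly at level 0. It works $C^2$ times in expectation. Each work step increases $(C-e)^2$ by at most 1 in expectation, and each charge decreases it by $C^2$. The expected number of charges is thus at most 1, which gives the first claim.

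Now fix an $\varepsilon$-safe strategy with $n$ modes and finite cost. Its work transitions of positive probability form a graph on at most $2n$ reachable pairs of a non-target state and a mode. The edges have weights $\pm1$. Repeating a negative cycle would exhaust the reserve, so there is no such cycle. Therefore the coins in any stretch without a charge sum to more than $-2n$.

Split the coins into blocks of $4n^2$. Each block sums to at most $-2n$ with probability at least some absolute constant $\kappa>0$, and such a block must contain a charge. The number of coins is independent of their signs, and it is at least $C^2$ with probability at least $1/4$. Hence the expected number of charges is at least $\kappa C^2/(32n^2)$. ∎

Any constant approximation ratio thus needs $\Omega(C)$ modes. Like [1], we use binary counters. We first define our strategies for a model with additive updates.

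**Definition 3 (Counter MDP).** A *counter MDP* with bound $N\in\mathbb N^d$ is a finite MDP with target states, an initial state $q_0$, and an initial counter $y_0\in[0,N]$. Each action $b$ in a state $q$ has a non-empty box $G_{q,b}$, called its *guard*. Each transition adds a vector $w_{q,b,q'}\in\mathbb Z^d$ to the counter. Both $G_{q,b}$ and $G_{q,b}+w_{q,b,q'}$ must lie in $[0,N]$.

Runs of a counter MDP stop at targets. A strategy is *exact* if it plays $b$ in $q$ only when the counter lies in $G_{q,b}$. Fix an integer *margin* vector $h$ with $1\le h_i\le N_i$, and put

$$G^+_{q,b}=G_{q,b}+[-h,h],\qquad X=[-2N,3N].$$

**Definition 4 (Polynomial selector).** A *polynomial selector* is a family $P$ of polynomials $P_{q,b}$ in $d$ variables, one for each action in each non-target state, that are non-negative on $X$. We write $P_q=\sum_bP_{q,b}$.

Together with a distribution $K$ on $[-h,h]$, a selector encodes a strategy $\sigma_P$ that may abort:

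1. Draw $\xi$ from $K$ and start the counter at $y_0+\xi$.
2. In state $q$ with counter $x$, abort if $P_q(x)=0$. Otherwise select $b$ with probability $P_{q,b}(x)/P_q(x)$.
3. If $x\in G^+_{q,b}$, play $b$ and return to step 2. Otherwise abort.

By Definition 3, the counter of $\sigma_P$ always stays in $[-h,N+h]$.

## IV. Polynomial flows

In this section we fix a counter MDP, a margin $h$, an error $\delta$, and an integer $H\ge1$.

### A. The kernel

Put

$$\eta=\delta/H,\qquad \tau=\min_i\frac{h_i}{3N_i},\qquad D=\lceil2\tau^{-2}\rceil\cdot\Big\lceil\log_2\frac{4d}{\tau\eta}\Big\rceil,$$

and define the polynomial

$$K(z)=\prod_{i=1}^d\frac1{Z_i}\Big(1-\frac{z_i^2}{9N_i^2}\Big)^{D},\qquad Z_i=\sum_{r=-h_i}^{h_i}\Big(1-\frac{r^2}{9N_i^2}\Big)^{D}.$$

It is non-negative on $[-3N,3N]$ and sums to 1 over $[-h,h]$. Its restriction to $[-h,h]$ is the distribution used by $\sigma_P$. For $d=0$ we take $K=1$, and all polynomials below are constants.

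For $j\in\{0,\dots,2D\}^d$, let

$$\Phi_j(x)=\prod_{i=1}^d(x_i+2N_i)^{j_i}(3N_i-x_i)^{2D-j_i}.$$

Up to scaling, these are the Bernstein polynomials of $X$. They are non-negative on $X$.

**Lemma 1.**

(a) The sum of $K$ over $[-3N,3N]\setminus[-h,h]$ is at most $\eta$.

(b) For each $y\in[0,N]$, the polynomial $x\mapsto K(x-y)$ is a non-negative combination of the $\Phi_j$.

The proof is in the Appendix.

### B. The linear program

The unknowns are numbers $\alpha_{q,b,j}\ge0$. They define a selector by $P_{q,b}=\sum_j\alpha_{q,b,j}\Phi_j$. For each non-target state $q$ we require the polynomial identity

$$P_q(x)=\mathbf 1_{q=q_0}\,K(x-y_0)+\sum_{q',b}\Delta(q',b,q)\,P_{q',b}(x-w_{q',b,q}), \tag{3}$$

where $q'$ ranges over non-target states. We also require

$$\sum_{q,b}\ \sum_{x\in X\setminus G^+_{q,b}}P_{q,b}(x)\le\delta. \tag{4}$$

Finally, we define the linear forms $Y_{q,b}=\sum_{x\in X}P_{q,b}(x)$.

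Comparing coefficients turns (3) into $(2D+1)^d$ linear equations per state. The sum of a monomial over a box is a product of power sums, which Faulhaber's formula evaluates in polynomial time. This gives the numbers $Z_i$ and the coefficients of (4) and of $Y_{q,b}$. It also lets us draw $\xi$ by bisection, one coordinate at a time. The program can thus be written down in time polynomial in $D$ and the binary size of the data.

**Lemma 2.** Let $\sigma$ be an exact strategy that reaches a target in at most $H$ steps in expectation. Then the program has a solution with $Y_{q,b}\le(1+\delta)\,\#_\sigma(q,b)$ for all $q,b$.

*Proof.* Let $\mu(q,b,y)$ be the expected number of times that $\sigma$ plays $b$ in $q$ with counter $y$. It vanishes for $y\notin G_{q,b}$, and its total is at most $H$. For every non-target $q$ and every $y\in\mathbb Z^d$,

$$\sum_b\mu(q,b,y)=\mathbf 1_{q=q_0,\,y=y_0}+\sum_{q',b}\Delta(q',b,q)\,\mu(q',b,y-w_{q',b,q}).$$

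Define

$$P_{q,b}(x)=\sum_y\mu(q,b,y)\,K(x-y).$$

By Lemma 1(b), this polynomial has the required form. Multiplying the equation for $\mu$ by $K(x-y)$ and summing over $y$ gives (3).

Let $y\in G_{q,b}$ and $x\in X$. Then $x-y\in[-3N,3N]$. If also $x\notin G^+_{q,b}$, then $x-y\notin[-h,h]$. By Lemma 1(a), the left side of (4) is at most $\eta H=\delta$, and $Y_{q,b}\le(1+\eta)\,\#_\sigma(q,b)$. ∎

**Lemma 3.** For every solution, $\sigma_P$ selects $b$ in $q$ at most $Y_{q,b}$ times in expectation. It almost surely reaches a target or aborts, and it aborts with probability at most $\delta$.

*Proof.* For a non-target $q$ and $x\in[-h,N+h]$, let $\nu_n(q,x)$ be the expected number of visits to $(q,x)$ among the first $n$ configurations. We prove $\nu_n(q,x)\le P_q(x)$ by induction. The case $n=0$ is clear.

By the induction hypothesis, the expected number of selections of $b$ at $(q',x')$ during the first $n$ steps is at most $P_{q',b}(x')$. The probability of starting with counter $x$ is at most $K(x-y_0)$. Hence

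$$\nu_{n+1}(q,x)\le\mathbf 1_{q=q_0}K(x-y_0)+\sum\Delta(q',b,q)\,P_{q',b}(x-w_{q',b,q}),$$

where the sum ranges over those $q',b$ with $x-w_{q',b,q}\in G^+_{q',b}$.

Every update lies in $[-N,N]$, so $x-w_{q',b,q}\in X$ for all $q',b$. The terms of (3) missing from the sum are therefore non-negative. Thus $\nu_{n+1}(q,x)\le P_q(x)$.

It follows that configurations with $P_q(x)=0$ are never visited, and that $b$ is selected at $(q,x)$ at most $P_{q,b}(x)$ times in expectation. Summing over $x$ gives the bound $Y_{q,b}$. In particular, the expected length of the run is finite. Summing over the selections that cause an abort gives at most $\delta$, by (4). ∎

## V. General laws

We now return to resource MDPs. We use the gain of each law at a nearby grid point, and we keep the counter itself exact. Inequality (1) prevents the resulting errors from accumulating.

A family of *thresholds* $g$ either forbids a pair $(s,a)$ with $s\notin T$, or assigns to it a vector $g_{s,a}\in[0,C]$ such that $u_{s,a,t}(g_{s,a})\ge0$ for every successor $t$. A strategy *respects* $g$ if, outside $T$, it plays no forbidden pair and plays $(s,a)$ only at levels $e\ge g_{s,a}$. The least thresholds can be found by binary search, and every safe strategy respects them.

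**Theorem 2.** Fix $d$. Given a resource MDP $\mathcal C$, thresholds $g$, and $\varepsilon,\delta,H$, one can construct in time polynomial in $|\mathcal C|$, $1/\varepsilon$, and $\log(H/\delta)$ a system of linear constraints and linear forms $Y_{s,a}$ with the following properties.

(a) If $\sigma$ respects $g$ and reaches $T$ with $\mathit{ERT}(\sigma)\le H$, then some solution satisfies $Y_{s,a}\le(1+\delta)\,\#_\sigma(s,a)$ for all $s,a$.

(b) Every rational solution encodes a strategy $\pi$ that aborts with probability at most $\delta$ and otherwise reaches $T$ almost surely. It satisfies $\#_\pi(s,a)\le Y_{s,a}$. It plays no forbidden pair, and it plays $(s,a)$ only at levels at least $g_{s,a}-\varepsilon C$. In particular, all levels up to the abort or the arrival in $T$ are at least $-\varepsilon C$. Each decision of $\pi$ takes time polynomial in the sizes of the system and the solution.

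*Proof.* **Construction.** Fold every resource with $\varepsilon C_i<3$, also deleting actions at levels below their thresholds. For the remaining resources put $h_i=\lfloor\varepsilon C_i/3\rfloor\ge\varepsilon C_i/6$ and $N=2C$. A *grid point* is a vector $\theta\in[0,C]$ with each $\theta_i$ divisible by $h_i$.

We build a counter MDP that starts in $s_0$ with counter $e_0$. Replace each permitted action $a$ in $s\notin T$ by copies $(a,\theta)$, one for each grid point. The copy has the guard

$$\{x\in[g_{s,a},C]:\ \theta_i\le x_i<\theta_i+h_i\text{ for all }i\}$$

and is omitted if this set is empty. For the successor $t$, its update is $w=u(\theta)-\theta$, where $u=u_{s,a,t}$. By (1), every $x$ in the guard satisfies

$$0\le u(x)_i\le x_i+w_i<u(x)_i+h_i\le N_i. \tag{5}$$

Before entering a non-target successor, the run passes through a chain of auxiliary states. There is one for each pair $(i,j)$ with $j\ge0$ and $2^j<h_i$. It offers two actions. The first changes nothing and has the guard $[0,N]$. The second subtracts $2^j$ from coordinate $i$ and has the guard $\{x\in[0,N]:x_i\ge2^j\}$.

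One original step thus becomes at most $\lambda=1+\sum_i\lceil\log_2h_i\rceil$ steps. Take the program of Section IV with margin $h$ and with $\lambda H$ in place of $H$. Let $Y_{s,a}$ be the sum of the forms of all copies of $(s,a)$.

**Complexity.** There are at most $(6/\varepsilon+1)^d$ grid points. We have $\tau\ge\varepsilon/36$, so $D=O(\varepsilon^{-2}\log(2\lambda H/(\varepsilon\delta)))$. The time bounds follow.

**Correctness of (a).** We simulate $\sigma$ so that, in original states, the counter equals the vector of levels. When $\sigma$ plays $a$ at levels $x$, play the copy whose guard contains $x$. By (5), the new counter exceeds $u(x)$ by an amount in $\{0,\dots,h_i-1\}$ in coordinate $i$. The chain removes this surplus digit by digit. The resulting strategy is exact and takes at most $\lambda H$ steps in expectation. Now apply Lemma 2.

**Correctness of (b).** The strategy $\pi$ runs $\sigma_P$, performs the auxiliary steps internally, and plays $a$ whenever $\sigma_P$ plays $(a,\theta)$. Lemma 3 gives the claims about counts and aborting. For the levels, we show that the true levels $e$ and the counter $x$ always satisfy

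$$e\ge x-2h. \tag{6}$$

This holds initially, and auxiliary steps never increase $x$. When $(a,\theta)$ is played, $x$ lies in its enlarged guard, so $x-2h\le\theta$. Applying both inequalities of (1) gives

$$u(e)\ge u(x-2h)\ge u(\theta)-(\theta-x+2h)=(x+w)-2h.$$

Thus (6) is preserved. The enlarged guard also gives $x\ge g_{s,a}-h$. Hence $e\ge g_{s,a}-3h$ and, by (1), $u(e)\ge u(g_{s,a})-3h\ge-\varepsilon C$. ∎

Theorem 2 applies to several costs at once. Suppose that one strategy as in (a) meets given upper bounds on any number of non-negative expected costs. Add these bounds, multiplied by $1+\delta$, as constraints on the forms $Y_{s,a}$. The program remains feasible, and every solution yields a strategy that meets the relaxed bounds.

## VI. Safety within the reserve

In this section we construct a strategy that takes over after an abort. It may be exponentially slow, because we can make aborts exponentially unlikely.

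### A. Energy games with large gains

A $k$-dimensional *energy game* is a finite graph with edge weights in $\mathbb Z^k$. Every vertex has an outgoing edge and belongs to the agent or the opponent, and its owner chooses the next edge. We write $m$ for the number of vertices plus the number of edges.

The agent wins from a vertex *with some credit* if it has a strategy under which all partial sums of all plays have a common lower bound. It wins *with capacity $B$* if it can keep non-negative a vector $l$ that starts at $(B,\dots,B)$ and is updated by $l_i\leftarrow\min(B,l_i+w_i)$ on an edge of weight $w$.

We use two published results.

- **(F1)** If the agent does not win from $v$ with any credit, the opponent has a memoryless strategy under which every play from $v$ has partial sums unbounded from below in some coordinate [4].
- **(F2)** For each $k$ there is a polynomial $p_k$ with the following property. If all weights have absolute value at most $U$ and the agent wins from $v$ with some credit, then it wins from $v$ with capacity $p_k(m,U)$. This is the small hypercube bound of [5], applied to the game in which the agent may also discard energy.

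Reloads produce exponentially large weights, so (F2) does not suffice. The next lemma, proved in the Appendix, removes the dependence on positive weights.

**Lemma 4.** For each $k$ there is a polynomial $q_k$ with the following property. If all weights are at least $-W$ and the agent wins from $v$ with some credit, then it wins from $v$ with capacity $q_k(m,W)$.

### B. The fallback strategy

We associate with $\mathcal C$ an energy game of dimension $d+1$. In a state $s$, the agent chooses an action $a$ and a *hoped-for* successor $t^*$, using an edge of weight zero. The opponent then chooses the actual successor $t$. This second edge has weight $u_{s,a,t}(0)$ in the first $d$ coordinates. Its last coordinate is

$$\begin{cases}0&\text{if }s\in T,\\ -1&\text{if }s\notin T\text{ and }t=t^*,\\ L&\text{if }s\notin T\text{ and }t\ne t^*,\end{cases}\qquad\text{where }L=|S|\prod_i(C_i+1).$$

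A state without available actions gets a loop of weight $(0,\dots,0,-1)$.

Let $B=q_{d+1}(m,W)$, which we take to be a positive integer. Let $Z$ be the set of states from which the agent wins with capacity $B$. Storing $l$ in the vertices gives a safety game of size at most $m(B+1)^{d+1}$. We can therefore compute $Z$ and a winning strategy in time polynomial in $|\mathcal C|$ and $W$. The *fallback* plays the actions of this strategy in $\mathcal C$, starting with $l=(B,\dots,B)$.

**Theorem 3.**

(a) Every winning strategy of $\mathcal C$ visits only states of $Z$.

(b) Let $\rho_1,\dots,\rho_d\ge B$ be integers. Start the fallback in a state of $Z$ with levels $e_i\ge B-\rho_i$. Then it keeps the levels at least $-\rho$ forever, and it reaches $T$ in at most $Bp^{-B}$ steps in expectation.

*Proof.* (a) Call a configuration *good* if some strategy is winning from it. Call an action good in a configuration if all its outcomes are good. A winning strategy visits only good configurations and plays only good actions. Hence every good configuration has a good action, and a path to $T$ that uses only good actions.

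Let $(s,e)$ be good. In the game from $s$, the agent tracks the configuration of $\mathcal C$. Outside $T$, it chooses the first action of a shortest such path and hopes for the next state of that path. In $T$, it chooses any good action.

Each fulfilled hope outside $T$ shortens the distance to $T$, so fewer than $L$ of them occur in a row. The partial sums in the last coordinate are thus at least $-L$. By (1), the weight $u(0)$ is at least the true gain $u(e')-e'$ at any levels $e'\ge0$. The partial sums in the other coordinates are thus at least $-C$. The agent wins with some credit, and Lemma 4 gives $s\in Z$.

(b) We claim that $e_i\ge l_i-\rho_i$ always holds for $i\le d$. This is true initially. Since $l_i-\rho_i\le0$, a step with law $u$ gives

$$u(e_i)\ge u(l_i-\rho_i)=l_i+u(0)-\rho_i\ge\min(B,l_i+u(0))-\rho_i.$$

This proves the claim, and $l\ge0$ gives $e\ge-\rho$.

The last coordinate of $l$ is at most $B$. If $B$ consecutive hopes were fulfilled without reaching $T$, the opponent could make it negative in the next round. So, after any history, the fallback reaches $T$ within $B$ further steps with probability at least $p^B$. The bound on the expectation follows. ∎

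## VII. Minimizing expected reachability time

### A. The algorithm

Algorithm 1 combines the linear program with the fallback. We write $c_{\max}$ for the maximum of 1 and all costs.

**Algorithm 1:** Synthesis with a reserve.

*Input:* a resource MDP $\mathcal C$ with costs, and $\varepsilon,\delta$.
*Output:* a strategy with a bound on its cost, or the answer $\mathit{OPT}=\infty$.

1. While some resource has $\varepsilon C_i<2B$, fold it and recompute $B$.
2. Compute $Z$ and the fallback. If $s_0\notin Z$, answer $\mathit{OPT}=\infty$.
3. Set $M=c_{\max}B\lceil1/p\rceil^B$, $H=|S|(M+1)$, and $\delta'=\delta/(2M)$.
4. Take the least thresholds, and additionally forbid every action with a successor outside $Z$.
5. Build the system of Theorem 2 for these thresholds and $\varepsilon/2,\delta',H$. Minimize $\sum c(s,a)Y_{s,a}$. Let $v$ be the minimum, or $\infty$ if the system is infeasible.
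6. If $v+\delta/2\ge M$, return the fallback and the bound $M$.
7. Otherwise let $\pi$ be the strategy encoded by an optimal solution. Return the strategy that follows $\pi$ until it aborts or reaches $T$ and then starts the fallback, together with the bound $v+\delta/2$.

**Theorem 4.** For fixed $d$, Algorithm 1 runs in time polynomial in $|\mathcal C|$, $W$, $1/\varepsilon$, and $\log(1/\delta)$. It either correctly answers $\mathit{OPT}=\infty$, or returns a number $\beta$ and an $\varepsilon$-safe randomized strategy $\sigma$ that reaches $T$ almost surely and satisfies

$$\mathit{cost}(\sigma)\le\beta\le\mathit{OPT}+\delta.$$

The size of $\sigma$ and the time for each of its decisions are polynomial in the same parameters.

*Proof.* **Complexity.** Each fold on line 1 multiplies the number of states by at most $2B/\varepsilon+1$. The number $B$ is polynomial in $W$ and the current numbers of states and actions. There are at most $d$ folds, so the final model and the final $B$ are polynomially bounded. Hence so are $\log M$ and $\log(H/\delta')$. The claim follows from Theorem 2 and polynomial-time linear programming.

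**Correctness.** The answer on line 2 is correct by Theorem 3(a). Suppose that $s_0\in Z$, and put $\rho_i=\lfloor\varepsilon C_i/2\rfloor+B$. After line 1, we have $\rho\le\varepsilon C$.

By line 4 and Theorem 2(b), $\pi$ stays in $Z$ and keeps $e_i\ge-\lfloor\varepsilon C_i/2\rfloor=B-\rho_i$. Theorem 3(b) thus applies whenever the fallback is started, including on line 6. The returned strategy is therefore $\varepsilon$-safe and reaches $T$ almost surely.

The expected cost of the fallback is at most $M$, and it is zero when started in $T$. The strategy on line 7 thus costs at most $v+\delta'M=v+\delta/2$. In both cases,

$$\mathit{cost}(\sigma)\le\beta=\min(M,\ v+\delta/2).$$

If $\mathit{OPT}>M$, we are done. Otherwise take an optimal winning strategy. It respects the thresholds by Theorem 3(a), and its ERT is at most $H$ by (2). Theorem 2(a) gives $v\le(1+\delta')\mathit{OPT}\le\mathit{OPT}+\delta/2$. Hence $\beta\le\mathit{OPT}+\delta$. ∎

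### B. Consumption in binary

The parameter $W$ enters only through the fallback. It disappears when another fallback is available.

**Corollary 1.** The conclusion of Theorem 4 holds with bounds polynomial in $|\mathcal C|$, $1/\varepsilon$, and $\log(1/\delta)$ in each of the following cases.

(i) The number $d$ is fixed, and every state has a *give-up* action of arbitrary cost. This action keeps the levels and moves to an absorbing target in which they do not change.

(ii) The model is a decreasing consumption MDP with one resource, as defined in [1].

*Proof.* In both cases we run lines 5–7 with a different fallback, a bound $M\ge1$ on its cost, and the corresponding $H$ and $\delta'$.

For (i), use the least thresholds. The fallback gives up, and $M=c_{\max}$.

For (ii), the algorithm of [1] computes the least level $\mathit{ml}(s)$ from which each state $s$ is winning, and a witness strategy. If $e_0<\mathit{ml}(s_0)$, then $\mathit{OPT}=\infty$. Otherwise let $g_{s,a}$ be the least level from which $a$ arrives in every successor $t$ with level at least $\mathit{ml}(t)$, and forbid the pair if there is no such level. Every winning strategy respects $g$.

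By Theorem 2(b) and (1), $\pi$ stops in a state $s$ with level at least $\mathit{ml}(s)-\lfloor\varepsilon C/2\rfloor$. The fallback runs the witness on a simulated level that starts at $\mathit{ml}(s)$. By (1), the true level stays at most $\lfloor\varepsilon C/2\rfloor$ below the simulated one.

The witness is built in $J$ iterations, where $J$ is polynomial in $|S|$. In a winning configuration outside $T$, it plays an action with an outcome covered by an earlier iteration. It thus reaches $T$ within $J$ steps with probability at least $p^J$. We take $M=c_{\max}J\lceil1/p\rceil^J$. ∎

### C. Limitations

Some dependence on $W$ is necessary in Theorem 4 if $\beta$ is written in binary. Consider one resource that starts at level 0, and two actions of cost 1. The first tosses a fair coin and applies either $\min(C,e+1)$ or the constant law 0. The second consumes $W=C$ and moves to the target. Then $\mathit{OPT}$ is finite. For $\varepsilon\le1/2$, however, every $\varepsilon$-safe strategy must wait for at least $C/2$ consecutive successes. Its ERT is at least $2^{C/2}$, so $\beta$ has $\Omega(W)$ bits.

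In Corollary 1(i), the reserve cannot be removed, and $1/\varepsilon$ cannot be replaced by $\log(1/\varepsilon)$, unless $\mathsf P=\mathsf{PSPACE}$. Take an acyclic instance of the budget problem of [9, Theorem 7], and use its budget as the capacity and initial level. After each random outcome, let the agent either consume the required amount or give up. Giving up costs 1, and everything else costs 0. Then $\mathit{OPT}$ is the least probability of exceeding the budget, a rational with polynomially many bits. Taking $\varepsilon<1/C$ and an exponentially small $\delta$ would determine it exactly.

Finally, the exponent of the running time grows quickly with $d$, mainly because of the fallback. We have not implemented the algorithm.

## VIII. Conclusion & future work

For a fixed number of resources and consumption written in unary, a small reserve makes ERT optimization polynomial. The result allows nonlinear charging, binary capacities, and exponentially small error, and safety holds on every run. It rests on two facts: flows can be replaced by polynomials of low degree, and the remaining rare failures can be handled inside the reserve.

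We leave open whether the reserve in Theorem 4 can be removed when only a constant approximation ratio is required. Other directions are long-run average costs and laws that transfer charge between resources.

## Appendix

### A. Proof of Lemma 1

(a) Fix a coordinate $i$ and put $\tau_i=h_i/(3N_i)\ge\tau$. At least $h_i$ integers $r$ satisfy $|r|\le h_i/2$, so $Z_i\ge h_i(1-\tau_i^2/4)^D$. At most $6N_i$ integers satisfy $h_i<|r|\le3N_i$. The sum of the $i$-th factor of $K$ over the latter integers is therefore at most

$$\frac{2}{\tau_i}\left(\frac{1-\tau_i^2}{1-\tau_i^2/4}\right)^D\le\frac2\tau\exp\!\Big(-\frac{3\tau^2D}{4}\Big)\le\frac{\eta}{2d}.$$

Hence the sum of $K$ over $[-3N,3N]$ is at most $(1+\eta/(2d))^d\le1+\eta$. Subtracting the sum over $[-h,h]$, which is 1, proves the claim.

(b) Up to a positive constant, the $i$-th factor of $K(x-y)$ is

$$(3N_i-x_i+y_i)^D\,(3N_i+x_i-y_i)^D.$$

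Since $0\le y_i\le N_i$, both affine factors are non-negative at $x_i=-2N_i$ and at $x_i=3N_i$. Each is thus a non-negative combination of $x_i+2N_i$ and $3N_i-x_i$. Expanding the $2D$ factors in every coordinate gives a non-negative combination of the $\Phi_j$. ∎

### B. Proof of Lemma 4

Put $f(\Theta)=m(m+k)\,k!\,(m^2\Theta)^k$. We start with a bound on closed walks.

**Claim.** Let a closed walk with edge set $E$ have non-negative total weight in each coordinate from a set $I$. Suppose that the weights of $E$ in these coordinates lie in $[-\Theta,\Theta]$, where $\Theta\ge1$. Then some closed walk of length at most $f(\Theta)$ has the same edge set and non-negative total weight in each coordinate from $I$.

To prove the claim, decompose the walk into simple cycles. Choose at most $m$ of them that cover $E$, and let $z$ be their total weight restricted to $I$. Let $z_1,z_2,\dots$ be the restricted weights of the remaining cycles. The system

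$$z+\sum_j\lambda_jz_j\ge0,\qquad\lambda_j\ge0,$$

is solved by setting all $\lambda_j=1$. Its data are integers of absolute value at most $m^2\Theta$.

After adding slack variables, take a basic feasible solution. It has at most $k$ non-zero entries. By Cramer's rule, $\lambda_j=a_j/a_0$ for integers $a_0\ge1$ and $a_j\ge0$, all at most $k!(m^2\Theta)^k$. Take $a_0$ copies of each chosen cycle and $a_j$ copies of the $j$-th remaining cycle. Together they form a connected Eulerian multigraph with support $E$. An Euler tour of it proves the claim.

Now define $\Theta_0=W$ and $\Theta_{j+1}=Wf(\Theta_j)$. For fixed $k$, the number $\Theta_{k+1}$ is polynomial in $m$ and $W$. The *truncated game* replaces each weight entry above $\Theta_{k+1}$ by $\Theta_{k+1}$. We show that the agent wins it from $v$ with some credit.

Suppose not, and fix a memoryless strategy of the opponent as in (F1). Play it against the agent's winning strategy for the original game. The original partial sums of this play are bounded from below. By Dickson's lemma, the play contains a non-empty closed walk with non-negative original weight. Let $E$ be its edge set, and let $M_i$ be the largest original weight on $E$ in coordinate $i$.

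One of the $k+1$ intervals $(\Theta_j,\Theta_{j+1}]$, $0\le j\le k$, contains none of $M_1,\dots,M_k$. Apply the claim with this $\Theta_j$ and $I=\{i:M_i\le\Theta_j\}$. We obtain a closed walk with edge set $E$ and length at most $f(\Theta_j)$.

In coordinates from $I$, truncation does not affect this walk, so its weight is non-negative. In any other coordinate, the walk uses an edge of truncated weight at least $\Theta_{j+1}$. Its truncated weight there is at least $\Theta_{j+1}-Wf(\Theta_j)=0$.

Follow the play until it reaches $E$, and then repeat the new walk forever. This play is consistent with the opponent's memoryless strategy, and its truncated partial sums are bounded from below. That contradicts the choice of the strategy.

By (F2), the agent therefore wins the truncated game from $v$ with capacity $q_k(m,W)=p_k(m,\Theta_{k+1})$. The original weights are at least the truncated ones, so the same strategy wins the original game with that capacity. ∎
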